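# Heavy-tailed trace regression beyond the adaptive Huber rate: the minimax exponent is a harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank trace regression with infinite-variance errors whose distribution changes with the covariates. Suppose that the conditional tails are generalized Pareto up to a remainder $t^{-\beta}$, and that the tail index ranges over an arbitrary closed set $\mathcal I$ with minimum $a\in(1,2)$. We prove that the minimax Frobenius error is $\{r(d_1+d_2)/n\}^{\kappa+o(1)}$. Here $2\kappa$ is the probability that planar Brownian motion started at $1$ reaches the line $\operatorname{Re}z=a/2$ before it meets $(\mathcal I+\mathbb N_0)\cup\{\operatorname{Re}z\ge\beta\}$. The exponent of adaptive Huber regression is the case $\beta=a$, and it is suboptimal in every other case. The parametric exponent $1/2$ is attainable if and only if $\beta=\infty$ and $\mathcal I$ has zero logarithmic capacity. The optimal estimator uses a signed combination of $O(\log n)$ Huber scores. The proof rests on a reduction of trace regression to one-dimensional mean estimation that holds for general classes of errors.

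*MSC:* 62J05, 62C20, 62G32

*Keywords:* Trace regression; Low-rank; Huber loss; Tail index; Minimax rate; Harmonic measure

## 1. Introduction

Insurance losses, asset returns and pollutant concentrations often have tails so heavy that the variance may be infinite. A common remedy is the Huber loss [12] with a threshold that grows with the sample size. Sun, Zhou and Fan [22] showed that if the errors have $1+\delta$ moments, $0<\delta<1$, this gives a rate with exponent $\delta/(1+\delta)$. Over the class of all such errors, the exponent cannot be improved. See [6,8] for mean estimation and Tajdini et al. [23] for sharp results in linear regression.

For matrix covariates, the basic model is the trace regression

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the pairs $(X_i,Y_i)$ are i.i.d. and $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r$. Tan, Peng, Lian and Liu [24] combined the adaptive Huber loss with a nonconvex spectral penalty and obtained the rate $\sqrt r\{(d_1+d_2)/n\}^{\delta/(1+\delta)}$.

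The evidence for infinite variance in [24] is a Hill plot of the residuals, and the infinite-variance errors in their simulations are Student and Pareto. A Hill plot presupposes a power-law tail, which is much more than a moment condition. This suggests a question: *what is the best possible rate for the power-law errors that motivate the method?*

For a single population, one can estimate the tail index and add back the mean of the truncated tail. This is done by Peng [16], Brahimi et al. [3], and Hill and Chaudhuri [11]; Fithian and Wager [10] borrow the tail from a second sample. These methods use one index for each tail. In regression, both the scale and the index may vary with the covariates, as in the peaks-over-threshold model of Davison and Smith [7]. With $d_1d_2$ covariates, they cannot be estimated locally. To our knowledge, the minimax rate in this setting has not been determined, even for one covariate.

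This paper makes three contributions.

1. We find the minimax exponent for every closed set of tail indices and every order of the remainder (Theorem 2). For example, with exact generalized Pareto tails whose index is only known to be at least $1+\delta$, it is $\frac2\pi\arctan\sqrt\delta$. At $\delta=0.1$ this is more than twice $\delta/(1+\delta)$.
2. For a general class of errors, we bound the minimax risk above and below by Hellinger moduli of a scalar mean with $n/\{r(d_1+d_2)\}$ observations (Theorem 1).
3. We show that validation removes the need to know the tail indices, the remainder or the rank, at an additive cost that is free of the dimension (Theorem 3).

Several of our tools come from earlier work. The duality between moduli and linear estimators is due to Donoho and Liu [9], Juditsky and Nemirovski [13], and Polyanskiy and Wu [17]. The last paper also evaluates moduli by complex analysis, for other problems. Harmonic measure is classical in analytic approximation [25], and Brown and Grabovsky [4] found a related power law for extrapolating mixtures of exponentials. Cancelling bias by a linear combination is the idea of the generalized jackknife [20]. Regression on transformed pilot residuals is also used in [23], and our treatment of the nuclear norm follows [15].

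Section 2 introduces the estimator and states the results. Section 3 gives the algorithm and explicit exponents, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Notations

Let $1\le r\le\min(d_1,d_2)$, and put

$$d=d_1+d_2,\qquad N=\frac{n}{rd},\qquad h=N^{-1/2}.$$

The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$. For a measure $Q$ on $\mathbb R$, write $Qf=\int f\,dQ$ and $m(Q)=\int t\,dQ(t)$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Huber score is $\psi_\alpha(t)=\max\{-\alpha,\min(t,\alpha)\}$, and the Huber loss is $l_\alpha(t)=\int_0^t\psi_\alpha$.

Positive constants $c,C,N_0$ may depend on the fixed parameters of a statement, but never on $n,r,d_1,d_2$ or $\Theta^*$. All results are for $N\ge N_0$, and $o(1)$ refers to $N\to\infty$.

### 2.2. Methodology and a reduction to one dimension

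We use the following conditions.

**(C1)** For all $B$ with $\|B\|_F=1$, $\mathbb E\langle X,B\rangle^2\ge\rho_l$ and $\mathbb E\exp(\langle X,B\rangle^2/K_X^2)\le2$. We fix $0<\rho_l\le1$ and $K_X\ge2$, so that the standard Gaussian design is allowed.

**(C2)** $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[|\varepsilon|^{1+\delta}|X]\le\nu$ almost surely, for some $\delta\in(0,1]$.

Let $\mathcal N$ be a set of laws on $\mathbb R$. Consider all models (1) that satisfy (C1) and in which the law of $\varepsilon$ given $X$ is almost surely a mean-zero member of $\mathcal N$. This member may depend on $X$ in any measurable way. The minimax risk $\mathfrak R(\mathcal N)$ is the infimum of the $\rho$ for which some estimator satisfies $\mathbb P(\|\hat\Theta-\Theta^*\|_F>\rho)\le1/5$ in all these models.

**Definition 1.** A score $\psi:\mathbb R\to\mathbb R$ is *$\eta$-accurate* for a set $\mathcal Q$ of laws if, for all $Q\in\mathcal Q$,

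$$|Q\psi-m(Q)|\le\eta,\qquad Q\psi^2\le N\eta^2,\qquad\|\psi\|_\infty\le N\eta.$$

Given such a score, split the sample into halves $S_1,S_2$. On $S_1$, compute the adaptive Huber estimator

$$\tilde\Theta\in\arg\min_\Theta\Big\{\frac1{|S_1|}\sum_{i\in S_1}l_\alpha(Y_i-\langle X_i,\Theta\rangle)+\lambda_0\|\Theta\|_*\Big\}.\tag{2}$$

On $S_2$, form $\tilde Y_i=\langle X_i,\tilde\Theta\rangle+\psi(Y_i-\langle X_i,\tilde\Theta\rangle)$ and compute

$$\hat\Theta\in\arg\min_\Theta\Big\{\frac1{2|S_2|}\sum_{i\in S_2}(\tilde Y_i-\langle X_i,\Theta\rangle)^2+\lambda\|\Theta\|_*\Big\}.\tag{3}$$

Both programs are convex, whether or not $\psi$ is monotone.

**Proposition 1.** *Assume (C1)–(C2) and fix $\tau\in(0,1]$. Suppose that, almost surely, all translates by at most $\tau$ of the law of $\varepsilon$ given $X$ lie in $\mathcal Q$. Let $\psi$ be $\eta$-accurate for $\mathcal Q$, with $\eta\ge h$. Take*

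$$\alpha=N^{1/(1+\delta)},\qquad\lambda_0=C_1N^{-\delta/(1+\delta)}/\sqrt r,\qquad\lambda=C_1\eta/\sqrt r,$$

*with $C_1$ a large constant. Then $\|\hat\Theta-\Theta^*\|_F\le C\eta$ with probability at least $1-e^{-rd}$.*

The attainable accuracy is governed by the modulus

$$\omega(\mathcal Q,h)=\sup\{|m(P)-m(Q)|:\ P,Q\in\mathcal Q,\ H(P,Q)\le h\}.$$

The next proposition is a version of [17, Proposition 4] that also controls $\|\psi\|_\infty$.

**Proposition 2.** *Let $\mathcal Q$ be convex and weakly closed, with uniformly bounded $(1+\delta)$-th moments. Then some bounded continuous score is $C\{\omega(\mathcal Q,h)+h\}$-accurate for $\mathcal Q$.*

Conversely, two scalar laws that are hard to distinguish yield a hard regression problem.

**Proposition 3.** *Let $H(P,Q)\le h$ and $\Gamma=m(P)-m(Q)\in(0,1]$. Let $F_0$ have mean zero, and fix $\tau\in(0,1]$. There is a finite family of models (1), with standard Gaussian design, such that:*

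*(i) each conditional error law is either a centered convex combination of $P$ and $Q$, or $F_0*\mathrm{Unif}[-\tau,\tau]$;*

*(ii) every estimator has, in one of these models, error at least $\Gamma/(12\sqrt{\log N})$ with probability at least $1/4$.*

For a set $\mathcal F$ of mean-zero laws, let $\mathcal F_\tau$ be the weakly closed convex hull of the translates of its members by at most $\tau$. Passing from $\mathcal F$ to $\mathcal F_\tau$ allows unobserved heterogeneity and a bounded unobserved effect.

**Theorem 1.** *Let $\mathcal F$ be any nonempty set of mean-zero laws with uniformly bounded $(1+\delta)$-th moments, and fix $\tau\in(0,1]$. Then*

$$\frac{c\,\omega(\mathcal F_{\tau/2},N^{-1/2})}{\sqrt{\log N}}\le\mathfrak R(\mathcal F_\tau)\le C\,\omega(\mathcal F_{2\tau},N^{-1/2}).$$

*The upper bound is attained by (2)–(3).*

### 2.3. Main results for Pareto-type errors

Fix a closed set $\mathcal I\subset\mathbb R$ with $a=\min\mathcal I\in(1,2)$, and fix $\beta\in[a,\infty]$. Terms containing a power with exponent $\beta$ are omitted when $\beta=\infty$.

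**(C3)** $\mathbb E[\varepsilon|X]=0$. For almost every $x$ and each sign, there are $c_\pm(x)\in[0,1]$, $\mu_\pm(x)\in[-1,1]$ and $w_\pm(x)\in\mathcal I$ such that

$$\big|\mathbb P(\pm\varepsilon>t\,|\,X=x)-c_\pm(x)\{t+\mu_\pm(x)\}^{-w_\pm(x)}\big|\le t^{-\beta},\qquad t\ge2.$$

Let $\mathcal F=\mathcal F(\mathcal I,\beta)$ be the set of conditional laws allowed by (C3).

**Remark 1.** The body of the distribution is unrestricted, and the functions $c_\pm,\mu_\pm,w_\pm$ are unknown. For bounded $\mathcal I$, other constants in (C3) can be reduced to these by rescaling $Y$. Condition (C3) implies (C2) for every $\delta<a-1$. When $\beta=a$, it is essentially just the tail bound $O(t^{-a})$.

Put $\mathcal I^+=\mathcal I+\{0,1,2,\dots\}$ and $\mathcal K=\mathcal I^+\cup\{z\in\mathbb C:\operatorname{Re}z\ge\beta\}$. Define

$$\kappa=\tfrac12\,\mathbb P\big(\text{planar Brownian motion from }1\text{ hits }\{\operatorname{Re}z=a/2\}\text{ before }\mathcal K\big).\tag{4}$$

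Each part of (4) has a meaning in terms of the moment of complex order $z$ of a tail. The order $z=1$ is the one we need. Orders with $\operatorname{Re}z<a/2$ can be estimated at the parametric rate. The set $\mathcal K$ is where analytic continuation in $z$ may fail.

We now construct the score. Fix a small $s>0$, and let $q=e^s$ and $J=\lceil\log N/\{s(1-a/2)\}\rceil$. For a finitely supported real sequence $v=(v_j)_{j\ge0}$, define

$$\|v\|=\sup_{w\in\mathcal I^+}\Big|\sum_jv_jq^{j(1-w)}\Big|+\sum_j|v_j|q^{j(1-\beta)}+h\sum_j|v_j|q^{j(1-a/2)}.$$

The three terms measure the bias from the power laws, the bias from the remainder, and the standard error. Let $v$ solve

$$\eta_N=\min\Big\{\|v\|:\ v\in\mathbb R^{J+1},\ \sum_{j=0}^Jv_j=1\Big\},\tag{5}$$

and define the *extrapolated Huber score*

$$\psi(t)=\psi_{N\eta_N}\Big(\sum_{j=0}^Jv_j\,\psi_{4q^j}(t)\Big).\tag{6}$$

**Proposition 4.** *The score (6) is $C\eta_N$-accurate for $\mathcal F_2$. For every $\gamma>0$ and every sufficiently small fixed $s$, we have $h\le\eta_N\le CN^{-\kappa+\gamma}$.*

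Our main result shows that no estimator has a better exponent.

**Theorem 2.** *For all $\mathcal I$ and $\beta$ as above,*

$$\mathfrak R\big(\mathcal F(\mathcal I,\beta)\big)=\Big(\frac{r(d_1+d_2)}{n}\Big)^{\kappa+o(1)}.$$

*More precisely, the following hold for every $\gamma>0$.*

*(i) Under (C1) and (C3), the estimator (2)–(3) with the score (6) and small $s$ satisfies $\|\hat\Theta-\Theta^*\|_F\le N^{-\kappa+\gamma}$ with probability at least $1-e^{-rd}$. The same holds for all mean-zero conditional laws in $\mathcal F_1$.*

*(ii) For every estimator, there is a model with standard Gaussian design satisfying (C3) in which $\|\hat\Theta-\Theta^*\|_F\ge N^{-\kappa-\gamma}$ with probability greater than $1/5$.*

**Remark 2.** For an error with a Pareto right tail of index $a$ and a bounded left tail, $\psi_\alpha$ has bias of order $\alpha^{1-a}$ and second moment of order $\alpha^{2-a}$. A single Huber score is therefore at best $cN^{-(a-1)/a}$-accurate. Part (ii) applies to all estimators, including those with SCAD or MCP penalties.

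In practice $\mathcal I$, $\beta$ and $r$ are unknown. Enumerate all triples $(\mathcal I',\beta',s)$ in which $\beta'$ and $s$ are rational and $\mathcal I'$ is a finite union of closed intervals, possibly unbounded, with rational endpoints. On half of the data, compute the estimator for the first $\lceil\log n\rceil$ triples and for each rank bound $1,2,4,\dots$ up to $n/(6d)$. Let $\hat\Theta_{\rm val}$ be the candidate with the smallest squared prediction error on the other half. This is the criterion used to select $\lambda$ in the simulations of [24].

**Theorem 3.** *Under (C1) and (C3), for every $\gamma>0$, with probability at least $1-e^{-rd}-n^{-c}$,*

$$\|\hat\Theta_{\rm val}-\Theta^*\|_F\le N^{-\kappa+\gamma}+n^{-(a-1)/a+\gamma}.$$

If $n\le d_1d_2$ and $a\ge4/3$, then $n^{-(a-1)/a}\le N^{-1/2}$. In this high-dimensional regime, one estimator attains the exponent $\kappa$ for all $\mathcal I$, $\beta$ and $r$.

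## 3. Computation and examples

### 3.1. Computational algorithm

**Algorithm 1.** Extrapolated Huber trace regression.

1. Solve (5) for the weights $v$.
2. Compute the pilot estimator (2) on $S_1$.
3. Apply the score (6) to the residuals on $S_2$ to obtain $\tilde Y_i$.
4. Output the solution of (3).

Step 1 is a linear program in $O(\log N)$ variables, with constraints indexed by one real parameter. It does not involve the observations, and no tail index is estimated.

### 3.2. Explicit exponents

**Corollary 1.**

*(i) We have $(a-1)/a\le\kappa\le1/2$, and $\kappa=(a-1)/a$ if and only if $\beta=a$.*

*(ii) We have $\kappa=1/2$ if and only if $\beta=\infty$ and $\mathcal I$ has zero logarithmic capacity. If $\mathcal I$ has zero capacity and $\beta<\infty$, then $\kappa=(\beta-1)/(2\beta-a)$.*

*(iii) If $\mathcal I\supset[a,a+1]$, then*

$$\kappa=\frac1\pi\arccos\frac{\sin\frac{\pi(2-a)}{2(2\beta-a)}}{\sin\frac{\pi a}{2(2\beta-a)}}\quad(\beta<\infty),\qquad\kappa=\frac2\pi\arctan\sqrt{a-1}\quad(\beta=\infty).$$

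With exact tails, countably many known tail indices therefore cost nothing in the exponent. Any nondegenerate interval of indices costs a power of $N$.

**Table 1.** The exponent $\kappa$, evaluated from Corollary 1.

| Error class | $a=1.1$ | $a=1.2$ | $a=1.5$ |
|---|---|---|---|
| $\beta=a$ (adaptive Huber exponent) | 0.091 | 0.167 | 0.333 |
| $\mathcal I=[a,\infty)$, $\beta=a+1$ | 0.187 | 0.258 | 0.384 |
| $\mathcal I=[a,\infty)$, $\beta=\infty$ | 0.195 | 0.268 | 0.392 |
| $\mathcal I$ countable, $\beta=a+1$ | 0.355 | 0.375 | 0.429 |
| $\mathcal I$ countable, $\beta=\infty$ | 0.500 | 0.500 | 0.500 |

## 4. Concluding remarks

For Pareto-type errors, the cost of infinite variance depends on the whole set of tail indices through the harmonic measure (4). The familiar exponent $\delta/(1+\delta)$ is the case in which (4) reduces to a gambler's ruin probability.

Three questions remain open. We have not identified the factor $N^{o(1)}$ in Theorem 2. We do not know whether the second term in Theorem 3 is necessary. Finally, our results concern large $N$, and the finite-sample behavior of Algorithm 1 has not been studied.

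## Appendix A. Proofs of the main results

We use Bernstein's inequality, the bounded differences inequality, symmetrization and contraction in their standard forms [2]. In the first two lemmas, (C1) holds and $(\xi_i,X_i)$, $i\le n'$, are i.i.d. with $n'\ge n/3$.

**Lemma 1.** *Suppose that, for all $\|B\|_F=1$ and all integers $k\ge2$,*

$$|\mathbb E\,\xi\langle X,B\rangle|\le\eta,\qquad\mathbb E|\xi\langle X,B\rangle|^k\le k!\,(N\eta)^k/N.\tag{7}$$

*Let $W=\frac1{n'}\sum_i\xi_iX_i$. With probability at least $1-e^{-3rd}$, for all $\Delta$,*

$$|\langle W,\Delta\rangle|\le C\eta\big(\|\Delta\|_F+\|\Delta\|_*/\sqrt r\big).$$

**Proof.** The matrices of rank at most $r$ and unit Frobenius norm have a $1/3$-net of size at most $27^{(d+1)r}\le e^{5rd}$ [5, Lemma 3.1]. By Bernstein's inequality at level $9rd$ and a union bound, $|\langle W,B\rangle|\le C\eta$ on the net with the stated probability.

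A difference of two such matrices is a sum of two orthogonal matrices of rank at most $r$. Hence the supremum over the whole set is at most $(1-\sqrt2/3)^{-1}$ times the maximum over the net.

Finally, split the singular value decomposition of $\Delta$ into consecutive blocks $\Delta_j$ of $r$ terms. Then $\sum_j\|\Delta_j\|_F\le\|\Delta\|_F+\|\Delta\|_*/\sqrt r$. □

**Lemma 2.** *Suppose that $\xi\in\{0,1\}$ and $\mathbb E[\xi|X]\ge1/2$. There is $c_0>0$ such that, with probability at least $1-e^{-3rd}$,*

$$\frac1{n'}\sum_i\xi_i\min(\langle X_i,B\rangle^2,1)\ge c_0\quad\text{whenever }\|B\|_F=1,\ \|B\|_*\le7\sqrt r.$$

**Proof.** By (C1) and the Paley–Zygmund inequality, each expectation is at least a constant $2c_0$. The map $z\mapsto\min(z^2,1)$ is $2$-Lipschitz and vanishes at zero. By symmetrization and contraction, with independent signs $e_i$, the expected largest deviation is at most

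$$C\sqrt r\,\mathbb E\Big\|\frac1{n'}\sum_ie_iX_i\Big\|_{op}\le C\sqrt{rd/n}=Ch.$$

The last step uses nets of the two unit spheres and the sub-Gaussianity of $e_iX_i$. The bounded differences inequality adds at most $Ch$ at the stated probability. Take $N_0$ large. □

**Proof of Proposition 1.** *Step 1: a deterministic bound.* Let $L$ be convex and differentiable, and let $\Theta^*+\Delta$ minimize $L+\lambda\|\cdot\|_*$. Suppose that

$$|\langle\nabla L(\Theta^*),\Delta\rangle|\le\tfrac\lambda2(\sqrt r\|\Delta\|_F+\|\Delta\|_*).$$

Let $\Delta''$ be the part of $\Delta$ orthogonal to both the row and column spaces of $\Theta^*$, and let $\Delta'=\Delta-\Delta''$. Then $\operatorname{rank}\Delta'\le2r$ and $\|\Theta^*+\Delta''\|_*=\|\Theta^*\|_*+\|\Delta''\|_*$. Therefore

$$\|\Theta^*\|_*-\|\Theta^*+\Delta\|_*\le2\|\Delta'\|_*-\|\Delta\|_*\le3\sqrt r\|\Delta\|_F-\|\Delta\|_*.$$

The optimality condition now gives

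$$0\le D:=\langle\nabla L(\Theta^*+\Delta)-\nabla L(\Theta^*),\Delta\rangle\le\tfrac\lambda2(7\sqrt r\|\Delta\|_F-\|\Delta\|_*).\tag{8}$$

In particular, $\|\Delta\|_*\le7\sqrt r\|\Delta\|_F$.

*Step 2: the pilot.* Let $\eta_0=N^{-\delta/(1+\delta)}$ and $\xi=\psi_\alpha(\varepsilon)$. By (C2),

$$|\mathbb E[\xi|X]|\le\nu\eta_0,\qquad\mathbb E[\xi^2|X]\le\nu N\eta_0^2,\qquad|\xi|\le N\eta_0.$$

Since $\mathbb E|\langle X,B\rangle|^k\le C^kk!$, condition (7) holds with $C\eta_0$. Lemma 1 then gives (8) with $\lambda_0$.

If $|\varepsilon|\le\alpha-1$, then $\{\psi_\alpha(\varepsilon)-\psi_\alpha(\varepsilon-z)\}z\ge|z|\min(|z|,1)$. Lemma 2, applied to the indicator of this event, gives $D\ge c_0\|\Delta\|_F\min(\|\Delta\|_F,1)$. For large $N$, it follows that $\|\tilde\Theta-\Theta^*\|_F\le C\eta_0$.

*Step 3: the final estimator.* Condition on such a pilot, and let $u=\langle X,\Theta^*-\tilde\Theta\rangle$. Then $\tilde Y=\langle X,\Theta^*\rangle+\xi$ with $\xi=\psi(\varepsilon+u)-u$. On $\{|u|\le\tau\}$, accuracy and $\eta\ge h$ give

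$$|\mathbb E[\xi|X]|\le\eta,\qquad\mathbb E[\xi^2|X]\le4N\eta^2,\qquad|\xi|\le2N\eta.$$

On the complement, $|\xi|\le2N\eta|u|/\tau$. Moreover, $\mathbb P(|u|>\tau)\le2e^{-c/\eta_0^2}\le N^{-2}$. By the Cauchy–Schwarz inequality, for all $k\ge1$,

$$\mathbb E\big[|\xi\langle X,B\rangle|^k;\ |u|>\tau\big]\le k!\,(CN\eta)^k/N.$$

So (7) holds with $C\eta$, and (8) applies to (3). Lemma 2, with all indicators equal to one, gives $D\ge c_0\|\Delta\|_F^2$. Hence $\|\Delta\|_F\le C\eta$. The total failure probability is at most $4e^{-3rd}\le e^{-rd}$. □

**Proof of Proposition 2.** The moment bound makes $\mathcal Q$ weakly compact. The set

$$\mathcal S=\{\theta P-(1-\theta)Q:\ P,Q\in\mathcal Q,\ 0\le\theta\le1\}$$

is thus convex and weakly compact, and $m$ is continuous on it. For $(\sigma,S)\in\mathcal S\times\mathcal Q$ and bounded continuous $\psi$, put

$$f(\sigma,S;\psi)=\sigma\psi-m(\sigma)+h\sqrt{S\psi^2}+h^2\|\psi\|_\infty.$$

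This function is concave and continuous in $(\sigma,S)$, and convex and continuous in $\psi$. By Sion's theorem [21], $\inf_\psi\max_{\sigma,S}f=\max_{\sigma,S}\inf_\psi f$. A score with $\max_{\sigma,S}f\le\eta$ is $\eta$-accurate. It therefore suffices to bound $\inf_\psi f$ for fixed $\sigma=\theta P-(1-\theta)Q$ and $S$.

By homogeneity, this infimum is $-\infty$ unless

$$|\sigma\psi|\le h\sqrt{S\psi^2}+h^2\|\psi\|_\infty\quad\text{for all }\psi,\tag{9}$$

in which case it equals $-m(\sigma)$. Assume (9). It extends to bounded Borel $\psi$ by approximation in $L^2(P+Q+S)$. Taking $\psi=1$ gives $|2\theta-1|\le2h$.

Let $\bar S=(P+Q+S)/3$, $g=d(P-Q)/d\bar S$ and $x=(\bar Sg^2)^{1/2}$. Then $|g|\le3$. Since $P-Q=2\sigma-(2\theta-1)(P+Q)$,

$$x^2=(P-Q)g\le2\sqrt3\,hx+6h^2+6hx,$$

so $x\le11h$. The laws $\bar S$ and $\bar S+(P-Q)/11$ lie in $\mathcal Q$, and their Hellinger distance is at most $x/11\le h$. Thus $|m(P)-m(Q)|\le11\,\omega(\mathcal Q,h)$, and $|m(\sigma)|\le6\,\omega(\mathcal Q,h)+Ch$. □

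**Proof of Proposition 3.** Translate $P$ and $Q$ together so that $\bar Q=(P+Q)/2$ has mean zero. Define a law with mean $u$ by

$$Q_u=\begin{cases}\bar Q+u(P-Q)/\Gamma,&|u|\le\Gamma/2,\\F_0*\mathrm{Unif}[u-\tau,u+\tau],&|u|>\Gamma/2.\end{cases}$$

In the model indexed by $\Theta$, let $Y$ given $X$ have law $Q_{\langle X,\Theta\rangle}$. This gives (i).

Let $\mathrm{Lap}$ have density $e^{-|t|}/2$, and put $R=(1-N^{-2})\bar Q+N^{-2}F_0*\mathrm{Lap}$. For $|u|\le\Gamma/2$,

$$\mathrm{KL}(Q_u\|R)\le\chi^2(Q_u\|\bar Q)+2N^{-2}\le\frac{4u^2}{N\Gamma^2}+2N^{-2}.$$

For other $u$, data processing gives $\mathrm{KL}(Q_u\|R)\le2\log N+|u|+C$.

Let $\|\Theta\|_F=\rho:=\Gamma/(6\sqrt{\log N})$. Then $\mathbb P(|\langle X,\Theta\rangle|>\Gamma/2)\le2N^{-9/2}$. Hence the law of the sample has divergence at most $Crd/\log N$ from the reference law in which $Y\sim R$ is independent of $X$.

Put $k=r\max(d_1,d_2)$. Greedy packing gives at least $e^{k/8}$ points of $\{\pm1\}^k$ at mutual Hamming distance at least $k/4$. Multiply them by $\rho/\sqrt k$ and arrange them in $r$ rows or columns. We obtain $T\ge\max(2,e^{rd/16})$ matrices of rank at most $r$, with norm $\rho$ and mutual distance at least $\rho$.

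Suppose that an estimator has error below $\rho/2$ with probability greater than $3/4$ in each of these models. Rounding it identifies a uniformly chosen model with probability greater than $3/4$. Under the reference law, the same probability is $1/T$. Data processing gives

$$\frac{Crd}{\log N}\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/T)\big)\ge\tfrac16\log T,$$

which is false for large $N$. □

**Proof of Theorem 1.** Fix $F_0\in\mathcal F$. Compare two mixtures of its translates by $\pm\tau$, one with equal weights and one with weights $(1\pm h)/2$. This shows that $\omega(\mathcal F_{2\tau},h)\ge\tau h$. The upper bound now follows from Propositions 1 and 2 with $\mathcal Q=\mathcal F_{2\tau}$.

For the lower bound, take $P,Q\in\mathcal F_{\tau/2}$ that attain at least half of the modulus. Their convex combinations have means in $[-\tau/2,\tau/2]$, so the centered versions lie in $\mathcal F_\tau$. So does $F_0*\mathrm{Unif}[-\tau,\tau]$. Apply Proposition 3. □

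Both halves of Theorem 2 use the two-constants theorem [18], in the following form.

**Lemma 3.** *Let $\Omega$ be an open subset of a half-plane with $1\in\Omega$. Let $F$ be bounded and analytic on $\Omega$ and continuous on $\overline\Omega$. Suppose that $|F|\le M_1$ on a Borel set $E\subset\partial\Omega$ and $|F|\le M_2$ on $\partial\Omega\setminus E$, with $M_1,M_2>0$. If Brownian motion from $1$ leaves $\Omega$ through $E$ with probability $p$, then $|F(1)|\le M_1^pM_2^{1-p}$.*

**Proof.** The exit time is almost surely finite. Apply optional stopping to the bounded subharmonic function $\log\max\{|F|,\min(M_1,M_2)\}$. □

**Proof of Proposition 4.** *Step 1: accuracy.* The score is bounded and continuous, and $m$ is continuous on $\mathcal F_2$. So it suffices to consider a translate $\xi$, by at most $2$, of a law in $\mathcal F$.

For $t\ge4$, each tail of $\xi$ equals $c(t+\mu)^{-w}+O(t^{-\beta})$, with $0\le c\le1$, $|\mu|\le3$ and $w\in\mathcal I$. In particular, $\mathbb P(|\xi|>t)\le Ct^{-a}$, and so $\mathbb E\psi_\alpha(\xi)^2\le C\alpha^{2-a}$ for $\alpha\ge4$.

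Let $\phi=\sum_jv_j\psi_{4q^j}$. Minkowski's inequality gives $\mathbb E\phi(\xi)^2\le CN\eta_N^2$. Since $\sum_jv_j=1$,

$$\mathbb E\xi-\mathbb E\phi(\xi)=\sum_jv_j\int_{4q^j}^\infty\{\mathbb P(\xi>t)-\mathbb P(\xi<-t)\}\,dt.$$

The remainders contribute at most $C\sum_j|v_j|q^{j(1-\beta)}\le C\eta_N$. For the power terms, the binomial series gives

$$\sum_jv_j\int_{4q^j}^\infty(t+\mu)^{-w}dt=\sum_{k\ge0}\binom{-w}{k}\frac{\mu^k4^{1-w-k}}{w+k-1}\sum_jv_jq^{j(1-w-k)}.$$

Its absolute value is at most $4(4-|\mu|)^{-w}\eta_N/(a-1)\le C\eta_N$. Clipping $\phi$ at $N\eta_N$ changes its mean by at most $\mathbb E\phi(\xi)^2/(N\eta_N)\le C\eta_N$. This proves accuracy. Also, $\eta_N\ge h\sum_j|v_j|\ge h$.

*Step 2: duality.* Let $A$ be the norm of the functional $v\mapsto\sum_jv_j$ on all finitely supported sequences, equipped with $\|\cdot\|$. Then $1/3\le A\le1/h$. The set $\mathcal E=\{q^{1-w}:w\in\mathcal I^+\}\cup\{0\}$ is compact.

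The three terms of $\|v\|$ embed the sequence space isometrically in $C(\mathcal E)\oplus_1\ell^1\oplus_1\ell^1$. By the Hahn–Banach and Riesz theorems, there are a signed measure $\sigma$ on $\mathcal E$, of total variation at most $A$, and numbers $b_j,b_j'$ such that, for all $j\ge0$,

$$1=\int y^jd\sigma(y)+b_j+b_j',\qquad|b_j|\le Aq^{j(1-\beta)},\qquad|b_j'|\le Ahq^{j(1-a/2)}.\tag{10}$$

Here $b_j=0$ if $\beta=\infty$. Define

$$F(z)=1-(1-q^{z-1})\Big\{\int\frac{d\sigma(y)}{1-yq^{z-1}}+\sum_jb_jq^{j(z-1)}\Big\}$$

and

$$\Omega_s=\{z:\ |z|<1/s,\ \operatorname{Re}z>a/2-s,\ \operatorname{dist}(z,\mathcal K)>s\}.$$

For small $s$, we have $1\in\Omega_s$ and $F(1)=1$. The denominator can vanish only on $\mathcal I^++(2\pi i/s)\mathbb Z$, which is disjoint from the compact set $\overline{\Omega_s}$. Hence $F$ is analytic near $\overline{\Omega_s}$, and $|F|\le CA$ on this set.

For $\operatorname{Re}z<a/2$, multiply (10) by $q^{j(z-1)}$ and sum over $j$. This gives

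$$F(z)=(1-q^{z-1})\sum_jb_j'q^{j(z-1)}.$$

So $|F|\le CAh$ on the line $\operatorname{Re}z=a/2-s$. Let $p_s$ be the probability of leaving $\Omega_s$ through this line. Lemma 3 gives $1/A\le Ch^{p_s}$.

*Step 3: truncation and passage to the limit.* Choose $v$ with $\sum_jv_j=1$ and $\|v\|\le2/A\le6$. By the choice of $J$, $\sum_{j>J}|v_j|\le h\|v\|$. Deleting these terms and renormalizing shows that $\eta_N\le C/A\le CN^{-p_s/2}$.

Consider a Brownian path that hits $\{\operatorname{Re}z=a/2\}$ before $\mathcal K$. Almost surely, it immediately enters $\{\operatorname{Re}z<a/2\}$. Its trace up to a slightly later time is compact and disjoint from the closed set $\mathcal K$. It therefore leaves $\Omega_s$ through the left line for all small $s$. By Fatou's lemma,

$$\liminf_{s\downarrow0}p_s\ge2\kappa.\tag{11}$$

This completes the proof. □

**Proof of Theorem 2.** Part (i) follows from Propositions 1 and 4, with $\tau=1$, $\mathcal Q=\mathcal F_2$ and $\delta=(a-1)/2$. We prove (ii).

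*Step 1: a convex family.* Fix an integer $M\ge2$, and let $\mathcal I_M=\mathcal I\cap[a,M]$. For a small constant $c_*$, consider the functions

$$f(t)=c_*\Big\{\int(t+\mu)^{-w-1}d\Lambda(\mu,w)+g(t)t^{-\beta-1}\Big\},\qquad t>1,\tag{12}$$

where $\Lambda$ is a subprobability measure on $[0,1/2]\times\mathcal I_M$ and $g$ is measurable with $0\le g\le1$. For $|u|\le c_*$, let $Q[f,u]$ have density $f$ on $(1,\infty)$, zero on $(-\infty,-1)$, and

$$\frac12\Big(1-\int_1^\infty f(y)\,dy\Big)+\frac32\Big(u-\int_1^\infty yf(y)\,dy\Big)t\qquad\text{on }[-1,1].$$

For small $c_*$, this is a probability law with mean $u$, and it is affine in $(\Lambda,g,u)$. The set $\mathcal Q_0$ of these laws is convex and has bounded moments of every order below $a$. It is weakly compact, being a continuous image of a compact set when $\Lambda$ and $g$ carry the weak and weak-star topologies.

If $\Lambda$ is zero or a point mass, and $c_*$ is small enough, the centered version of $Q[f,u]$ belongs to $\mathcal F(\mathcal I,\beta)$.

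Since $\chi^2(Q[0,u]\|Q[0,0])=3u^2$, we have $\omega(\mathcal Q_0,h)\ge ch$. Proposition 2 thus gives a bounded $\eta$-accurate score $\psi$ for $\mathcal Q_0$ with $h\le\eta\le C\omega(\mathcal Q_0,h)$. We will bound $\eta$ from below, and may assume that $\eta\le c_*/4$.

*Step 2: the Mellin transform of the score.* Put

$$b_0=\frac12\int_{-1}^1\psi(t)\,dt,\qquad b_1=\frac32\int_{-1}^1t\psi(t)\,dt,\qquad\tilde\psi(t)=\psi(t)-b_0-b_1t.$$

Then

$$Q[f,u]\psi-u=b_0+(b_1-1)u+\int_1^\infty\tilde\psi f.$$

Accuracy yields $|b_0|\le\eta$ and $|b_1-1|\le2\eta/c_*\le1/2$. It also yields

$$\Big|\int_1^\infty\tilde\psi f\Big|\le2\eta\ \text{ for all }f\text{ in (12)},\qquad\int_1^\infty\psi(t)^2t^{-a-1}dt\le C\eta^2/h^2.\tag{13}$$

For $\operatorname{Re}z>0$, define

$$G(z)=\int_1^\infty\psi(t)t^{-z-1}dt-\frac{b_0}z-\frac{b_1}{z-1},\qquad F(z)=\frac{z-1}zG(z).$$

The function $F$ is analytic, and $|F(1)|=|b_1|\ge1/2$. For $\operatorname{Re}z>1$, we have $G(z)=\int_1^\infty\tilde\psi(t)t^{-z-1}dt$. Fix $0<s<1-a/2$. We establish three bounds.

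(a) On $\{\operatorname{Re}z\ge a/2+s\}$, the Cauchy–Schwarz inequality and (13) give $|F|\le C\eta/h$.

(b) Suppose that $\beta<\infty$. In (13), take $\Lambda=0$ and let $g$ be the indicator of $\{\tilde\psi>0\}$ or of $\{\tilde\psi<0\}$. This gives $\int_1^\infty|\tilde\psi(t)|t^{-\beta-1}dt\le C\eta$. Hence $|F|\le C\eta$ on $\{\operatorname{Re}z\ge\beta\}$.

(c) Fix $w\in\mathcal I_M$, and let $U(\mu)=\int_1^\infty\tilde\psi(t)(t+\mu)^{-w-1}dt$. This function is analytic for $|\mu|<1$. By (13), it is bounded by $C\eta/h$ for $|\mu|\le3/4$, and by $C\eta$ on $[0,1/2]$.

Let $U_0$ be its Taylor polynomial at zero of degree $\ell=\lceil2\log N\rceil$. On $[0,1/2]$,

$$|U_0|\le C\eta+C(\eta/h)(2/3)^\ell\le C\eta.$$

By Markov's polynomial inequality on this interval, each differentiation multiplies the sup norm by at most $4\ell^2$. For $k\le M$, it follows that $|U^{(k)}(0)|\le C\eta(\log N)^{2M}$. Moreover,

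$$U^{(k)}(0)=(-1)^k(w+1)\cdots(w+k)\,G(w+k).$$

By (b) and (c), $|F|\le C\eta(\log N)^{2M}$ on the closed set

$$\mathcal K_M=(\mathcal I_M+\{0,\dots,M\})\cup\{\operatorname{Re}z\ge\beta\}.$$

Let $p$ be the probability that Brownian motion from $1$ hits $\{\operatorname{Re}z=a/2+s\}$ before $\mathcal K_M$. Lemma 3, applied on $\{\operatorname{Re}z>a/2+s\}\setminus\mathcal K_M$, gives

$$\tfrac12\le C\eta(\log N)^{2M}h^{-p}.$$

A path that hits $\mathcal K$ before $\{\operatorname{Re}z=a/2\}$ also hits $\mathcal K_M$ before $\{\operatorname{Re}z=a/2+s\}$, once $M$ is large and $s$ is small. We can therefore fix $M$ and $s$ so that $p\le2\kappa+\gamma/2$. For large $N$, this gives

$$\omega(\mathcal Q_0,h)\ge N^{-\kappa-\gamma/2}.$$

*Step 3: from mixtures to a single index at each $x$.* Apply Proposition 3 to a pair $P,Q\in\mathcal Q_0$ that attains at least half of this modulus, with $\tau=1$ and $F_0$ the point mass at zero. Every estimator then has error at least $N^{-\kappa-\gamma}$, with probability at least $1/4$, in one of the resulting models.

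The uniform error law satisfies (C3), but the other error laws are mixtures. We remove the mixing with a random partition, a device in the spirit of [19].

Let $(\Lambda_1,g_1)$ and $(\Lambda_2,g_2)$ define the tail densities $f_1$ and $f_2$ of $P$ and $Q$. At a point $x$ where the error is a mixture, its law is the centered version of

$$Q\big[\theta(x)f_1+\{1-\theta(x)\}f_2,\ u(x)\big],$$

with $\theta$ and $u$ measurable. Let $V=(V_0,V_1,V_2)$ have independent components, with $V_0$ uniform on $[0,1]$ and $V_i\sim\Lambda_i$ for $i=1,2$. Any missing mass of $\Lambda_i$ is put on an extra point that stands for the zero measure.

Given $V$, choose $i=1$ if $V_0\le\theta(x)$, and $i=2$ otherwise. Build $f$ from $g_i$ and the point mass at $V_i$, and use the centered version of $Q[f,u(x)]$ as the error law. This law satisfies (C3). Since $u(x)$ does not depend on $V$, averaging over $V$ returns the original error law.

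Partition the covariate space into $k$ cells of equal probability, and attach an independent copy of $V$ to each cell. Every realization defines a model that satisfies (C3) and has the same $\Theta^*$. When the $X_i$ lie in distinct cells, the averaged conditional law of the responses is exactly that of the mixture model. The two laws of the sample therefore differ by at most $n^2/k$ in total variation. For large $k$, some realization has failure probability at least $1/4-n^2/k>1/5$. □

**Proof of Theorem 3.** For small $s$, the enumeration contains a pair $(\mathcal I',\beta')$ with

$$\mathcal I'\supset\mathcal I,\qquad a-s<\min\mathcal I'\le\beta'\le\beta,$$

whose set $\mathcal K'$ is disjoint from $\Omega_s$. To construct it, cover a bounded part of $\mathcal I$ by short intervals and the rest by a half-line beyond $1/s$. Take $\beta'$ close to $\beta$, or larger than $1/s$ if $\beta=\infty$.

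The class $\mathcal F(\mathcal I',\beta')$ contains $\mathcal F(\mathcal I,\beta)$, and its exponent is at least $p_s/2$. One of the rank bounds lies in $[r,2r]$. By (11) and Theorem 2(i), some candidate has error at most $N^{-\kappa+\gamma/2}$ with probability at least $1-e^{-rd}$.

Condition on the first half of the data, and let $\Delta_j$ be the errors of the $O(\log^2n)$ candidates. Write $\mathbb P_n$ for the average over the second half, and put $u=n^{-(a-1)/a+\gamma/2}$. For $1<p<a$, the von Bahr–Esseen inequality [1] gives

$$\mathbb E|\mathbb P_n\varepsilon\langle X,\Delta_j\rangle|^p\le Cn^{1-p}\|\Delta_j\|_F^p.$$

Take $p$ close to $a$. By the Markov and Chebyshev inequalities and a union bound, with probability at least $1-n^{-c}$ we have, for all $j$,

$$|\mathbb P_n\varepsilon\langle X,\Delta_j\rangle|\le u\|\Delta_j\|_F,\qquad c\|\Delta_j\|_F^2\le\mathbb P_n\langle X,\Delta_j\rangle^2\le C\|\Delta_j\|_F^2.$$

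The selected index $\hat\jmath$ therefore satisfies, for every $j$,

$$c\|\Delta_{\hat\jmath}\|_F^2-2u\|\Delta_{\hat\jmath}\|_F\le C\|\Delta_j\|_F^2+2u\|\Delta_j\|_F.$$

Hence $\|\Delta_{\hat\jmath}\|_F\le C(\min_j\|\Delta_j\|_F+u)$. □

**Proof of Corollary 1.** We use the conformal invariance of Brownian motion. We also use Kakutani's theorem: a closed subset of a half-plane is hit with positive probability before the exit time if and only if it has positive logarithmic capacity. See [14,18].

(i) By gambler's ruin, the path reaches $\{\operatorname{Re}z=a/2\}$ before $\{\operatorname{Re}z=a\}$ with probability $2(a-1)/a$. This proves the lower bound, with equality when $\beta=a$. If $\beta>a$, the path almost surely meets the second line off the real axis. From there it reaches the first line before $\mathcal K$ with positive probability.

(ii) The set $\mathcal I^+$ has zero capacity if and only if $\mathcal I$ does. In that case it is almost surely never hit, and gambler's ruin between $a/2$ and $\beta$ gives the formula. Otherwise it is hit first with positive probability, and $\kappa<1/2$.

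(iii) Here $\mathcal I^+=[a,\infty)$. Let

$$\zeta(z)=\sin\frac{\pi(z-a/2)}{2\beta-a}\quad(\beta<\infty),\qquad\zeta(z)=z-\frac a2\quad(\beta=\infty).$$

This maps $\{\operatorname{Re}z>a/2\}\setminus\mathcal K$ conformally onto the right half-plane slit along $[\zeta(a),\infty)$. The map $\zeta\mapsto\arcsin\{\zeta/\zeta(a)\}$ takes that domain onto the strip with real part in $(0,\pi/2)$. The line $\{\operatorname{Re}z=a/2\}$ goes to the left edge of the strip. Therefore $2\kappa=\frac2\pi\arccos\{\zeta(1)/\zeta(a)\}$. For $\beta=\infty$, use $\arccos\frac{2-a}a=2\arctan\sqrt{a-1}$. □
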